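# Extra variables and error exponents in analytic reformulations of complementarity problems in second-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract** A complementarity problem in a product of second-order cones can be rewritten as the minimization of a smooth merit function with box-constrained extra variables. We ask how well a small objective value can certify a small error when only $m$ extra variables are allowed. The merit function may be any real-analytic function of the two complementary vectors and the extra variables, provided that the latter can be kept bounded on bounded sets of complementary pairs. For a cone of dimension $n$ and rank $r$, let $1/p(m)$ be the best exponent in a Hölder error bound. We prove that $p(m)$ lies between $\frac12\,2^{r/m}$ and $4\cdot2^{r/m}$ for $1\le m<r/2$, with $p(1)=2^r$. It equals $4$ for $r/2\le m<n$ and $2$ for $m\ge n$. The upper bounds are given by explicit polynomials. The exponential lower bound is proved with valuations and needs no restriction on degree.

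**Keywords** Complementarity problems · Reformulations · Error bounds · Valued fields

**Mathematical Subject Classifications** 90C33 · 90C30 · 14P10

Let $F,G:\mathbb R^n\to\mathbb R^n$. The generalized second-order cone complementarity problem asks for a point $x$ with

$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K,\qquad F(x)^TG(x)=0. \tag{1}$$

Here

$$\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_\ell}\subset\mathbb R^n,\qquad \mathcal K^k=\{(s,\bar x)\in\mathbb R\times\mathbb R^{k-1}\mid s\ge\|\bar x\|\}.$$

The *rank* of $\mathcal K$ is $r=\sum_i\min(n_i,2)$. Thus $r=2\ell$ if no factor is a half-line, and $r=n$ for the nonnegative orthant.

Andreani, Friedlander, Mello and Santos [1] gave two box-constrained reformulations of (1), with ten and five extra variables per cone. Both merit functions are polynomials in $F(x)$, $G(x)$ and the extra variables, so no smoothness of the data is lost. The first produced *false positives*, that is, points with a tiny objective value that are far from any solution. The second behaved much better in the experiments. This suggests a question: **how well can a reformulation of this kind exclude false positives, and how does the answer depend on the number of extra variables?**

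To make this precise, let $\mathcal C=\{(a,b)\in\mathcal K\times\mathcal K\mid a^Tb=0\}$, and write $z_+$ for the projection of $z$ onto $\mathcal K$. We measure error by the natural residual

$$E(a,b)=\|a-(a-b)_+\|.$$

This function is Lipschitz, vanishes exactly on $\mathcal C$, and satisfies $E(a,0)=\operatorname{dist}(a,\mathcal K)$. If $F(x)=x+q$ and $G(x)=x$, then $E(F(x),G(x))$ is the distance from $x$ to the solution of (1).

A *reformulation with $m$ extra variables* consists of a closed box $B\subset\mathbb R^m$, possibly unbounded, and a function $\psi:\mathbb R^{2n}\times B\to[0,\infty)$, real-analytic on a neighborhood of its domain, with two properties:

- **(R1)** If $\psi(a,b,u)=0$, then $(a,b)\in\mathcal C$.
- **(R2)** For every bounded set $S\subset\mathcal C$ there is a compact box $U\subset B$ such that each $(a,b)\in S$ satisfies $\psi(a,b,u)=0$ for some $u\in U$.

Problem (1) is then replaced by

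$$\min\ \psi(F(x),G(x),u)\quad\text{s.t.}\quad u\in B.$$

We say that the reformulation has *order* $p$ if, for some constant $c$,

$$E(a,b)\le c\,\psi(a,b,u)^{1/p}\quad\text{whenever } u\in B \text{ and } \psi(a,b,u)\le1. \tag{2}$$

Let $p(m)$ be the infimum of the orders of all reformulations with $m$ extra variables. There is no reformulation with $m=0$, since an analytic function that vanishes on $\mathcal K\times\{0\}$ vanishes on $\mathbb R^n\times\{0\}$. For $m\ge1$ we obtain the following values.

| Extra variables | Best order |
|---|---|
| $m=1$ | $p(m)=2^r$ |
| $1\le m<r/2$ | $\frac12\,2^{r/m}<p(m)<4\cdot2^{r/m}$ |
| $r/2\le m<n$ | $p(m)=4$ |
| $m\ge n$ | $p(m)=2$ |

In particular, an exponent that does not depend on the number of cones requires a number of extra variables proportional to the number of cones. One variable per cone gives exponent $1/4$, and nothing more is gained until there are $n$ of them.

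Box-constrained reformulations for polyhedral cones were studied in [2]. The Fischer–Burmeister merit function of Chen and Tseng [6] needs no extra variables and is comparable to $E^2$ [4], but it is not twice continuously differentiable. Exponents of the form $2^{-d}$ are familiar in conic feasibility problems [13,17], and their optimality is studied in [12]. In those works the system is given, and the loss comes from its degeneracy. Here the problem is perfectly conditioned, and the loss is forced on every analytic description of it with few variables. Obstructions to preserving stationary points under smooth parametrizations are given in [11].

The closest earlier work belongs to real algebraic geometry. Motzkin [14] showed that one extra variable suffices to replace a system of polynomial inequalities by an equation, and Pecker [15] gave a simple explicit construction. These papers treat the existence and the degree of an exact equation. Our first construction extends Pecker's recursion to second-order cones and supplies its error bound. The main new result is the lower bound on the error exponent, which holds for all $m\le r$ and for all analytic functions. Its proof uses the Baer–Krull construction of orderings [9], which also underlies the lower bounds on the number of inequalities needed to describe a semialgebraic set; see [5].

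Section 1 constructs reformulations with few extra variables. Section 2 examines the two reformulations of [1] and constructs one of order two. Section 3 proves the lower bounds, and Sect. 4 contains concluding remarks. An algebraic lemma is proved in the Appendix. Throughout, $c$ denotes a positive real constant that may change from one occurrence to the next.

## 1 A reformulation with few extra variables

We use the Jordan product $x\circ y=(x^Ty,\ x_1\bar y+y_1\bar x)$ in each block, and write $x^2=x\circ x$. The following facts are standard [10].

- The cone $\mathcal K$ is the set of squares, and each of its elements has a unique square root in $\mathcal K$.
- With $|x|=(x^2)^{1/2}$, we have $x_+=(x+|x|)/2$.
- Every $(a,b)\in\mathcal C$ satisfies $a\circ b=0$.

We also use an elementary implication, valid for $\varepsilon\ge0$:

$$\alpha+\beta\ge-\varepsilon,\quad \alpha\beta\ge-\varepsilon^2\quad\Longrightarrow\quad \alpha,\beta\ge-2\varepsilon. \tag{3}$$

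Indeed, $\alpha<-2\varepsilon$ would give $\beta>\varepsilon$, and hence $\alpha\beta<-2\varepsilon^2$.

Write the blocks of $x$ as $(s_i,\bar x^i)$, and let $\sigma(x)=s_1+\dots+s_\ell$. For $r\ge2$, let $Q(x)\in\mathbb R^{r-1}$ have the components

$$\tfrac14 s_j(s_1+\dots+s_{j-1})\quad(2\le j\le\ell),\qquad \tfrac18\left(s_i^2-\|\bar x^i\|^2\right)\quad(n_i\ge2).$$

Their sum is at most $\sigma(x)^2/8$ for every $x$. For a scalar $u$, define by induction on the rank

$$H_{\mathbb R_+}(x,u)=u-x,\qquad H_{\mathcal K}(x,u)=H_{\mathbb R^{r-1}_+}\!\left(Q(x),\,(u-\sigma(x))^2\right).$$

The polynomial $H_{\mathcal K}$ is homogeneous of degree $2^{r-1}$. For the orthant, this is the recursion of [15] up to constant factors.

**Lemma 1** *(a) If $x\in\mathcal K$, then $H_{\mathcal K}(x,u)=0$ for some $u\in[0,2\sigma(x)]$.*

*(b) If $u,\delta\ge0$ and $|H_{\mathcal K}(x,u)|\le\delta^{2^{r-1}}$, then $\operatorname{dist}(x,\mathcal K)\le c\delta$ and $u\le2\sigma(x)+c\delta$, where $c$ depends only on $\mathcal K$.*

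*Proof* Suppose first that $r=1$. Part (a) is clear. In (b) we have $0\le u\le x+\delta$, so $x\ge-\delta$ and $u\le2(x+\delta)$.

Now let $r\ge2$, assume the lemma for rank $r-1$, and write $\sigma=\sigma(x)$.

(a) If $x\in\mathcal K$, then $Q(x)\ge0$. By induction, $H_{\mathbb R^{r-1}_+}(Q(x),u')=0$ for some $u'\in[0,\sigma^2/4]$. Take $u=\sigma+\sqrt{u'}$.

(b) Apply the induction hypothesis with $\delta^2$ in place of $\delta$. It shows that every component of $Q(x)$ is at least $-c\delta^2$, and that $(u-\sigma)^2\le\sigma^2/4+c\delta^2$. Thus

$$|u-\sigma|\le|\sigma|/2+c\delta.$$

Since $u\ge0$, this gives $\sigma\ge-c\delta$ and $u\le2\sigma+c\delta$.

Apply (3) to the pair $s_j$ and $s_1+\dots+s_{j-1}$, successively for $j=\ell,\dots,2$. We obtain $s_i\ge-c\delta$ for all $i$. If $n_i\ge2$, a further application of (3) to the pair $s_i\pm\|\bar x^i\|$ gives $s_i-\|\bar x^i\|\ge-c\delta$. Hence $\operatorname{dist}(x,\mathcal K)\le c\delta$. □

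Divide the factors of $\mathcal K$ into $m$ nonempty groups, with products $\mathcal K_1,\dots,\mathcal K_m$ of ranks $r_1,\dots,r_m$. Denote the corresponding parts of a vector $a$ by $a_{[1]},\dots,a_{[m]}$, and define

$$\psi(a,b,u)=\|a\circ b\|^2+\sum_{k=1}^m H_{\mathcal K_k}\!\left(a_{[k]}+b_{[k]},\,u_k\right)^2,\qquad u\ge0. \tag{4}$$

**Theorem 1** *The polynomial (4) is a reformulation of order $\max(4,2^{r_1},\dots,2^{r_m})$.*

*Proof* Property (R2) follows from Lemma 1(a). For the error bound we first observe that

$$\|x^{1/2}-y^{1/2}\|\le c\|x-y\|^{1/2}\qquad(x,y\in\mathcal K). \tag{5}$$

It suffices to consider one block, and by rotation or padding with zeros we may take its dimension to be three. The map

$$x\mapsto\begin{pmatrix}x_1+x_2&x_3\\x_3&x_1-x_2\end{pmatrix}$$

preserves squares and sends $\mathcal K^3$ onto the positive semidefinite matrices. So (5) is the usual inequality for matrix square roots [3, Theorem X.1.1].

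Since $(a+b)^2-(a-b)^2=4\,a\circ b$, inequality (5) yields

$$\begin{aligned}2E(a,b)&=\big\|a+b-|a-b|\big\|\\&\le\big\|a+b-|a+b|\big\|+\big\||a+b|-|a-b|\big\|\\&\le2\operatorname{dist}(a+b,\mathcal K)+c\|a\circ b\|^{1/2}.\end{aligned}$$

By Lemma 1(b), the last expression is at most $c\big(\psi^{1/4}+\sum_k\psi^{1/2^{r_k}}\big)$. This proves (R1) and (2). □

For a single Lorentz cone, let $A=\operatorname{diag}(1,-1,\dots,-1)$. Then (4) is the quartic

$$\|a\circ b\|^2+\Big((u-a_1-b_1)^2-\tfrac18(a+b)^TA(a+b)\Big)^2,\qquad u\ge0.$$

## 2 A simple instance and a reformulation of order two

The difference between the two reformulations of [1] can be expressed in terms of (2). Consider one cone. Among the values of the first merit function are those of

$$\|b-\xi Aa\|^2+\left(\tfrac12a^TAa\right)^2+a_1^2,\qquad \xi\ge0.$$

Fix $b\notin\mathcal K$, and take $a=\varepsilon Ab$ and $\xi=1/\varepsilon$. As $\varepsilon\downarrow0$, the value is $O(\varepsilon^2)$, while $E(a,b)\to E(0,b)>0$. So (2) fails for every $p$.

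The same behavior occurs in the instance $F(x)=x+(1,2)^T$, $G(x)=x$ of [1, Sect. 2], whose solution is $(1/2,-1/2)$. There $F(x)=\varepsilon AG(x)$ along the curve

$$x=\left(-\frac1{1-\varepsilon},\,-\frac2{1+\varepsilon}\right).$$

The value $\varepsilon=0.0021$ gives the false positive $(-1.0021,-1.9958)$ reported in that paper.

The second merit function of [1], with $0\le\lambda\le1$ and $z,y,w,s\ge0$, is

$$\begin{aligned}\Xi=\tfrac12\Big(&\|\lambda a-(1-\lambda)Ab\|^2+(\lambda w)^2+((1-\lambda)z)^2\\&+(\tfrac12b^TAb-z)^2+(b_1-y)^2+(\tfrac12a^TAa-w)^2+(a_1-s)^2\Big).\end{aligned}$$

It satisfies (R1) and (R2) by [1, Theorem 2], and it has order four. To see this, let $\delta=\Xi^{1/4}\le1$. By symmetry assume $\lambda\ge1/2$, and put $\kappa=(1-\lambda)/\lambda\le1$ and $\mu_\pm=b_1\pm\|\bar b\|$. The terms of $\Xi$, together with (3), give

$$\|a-\kappa Ab\|\le c\delta^2,\qquad \kappa|\mu_-\mu_+|\le c\delta^2,\qquad\mu_-\ge-c\delta.$$

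If $\mu_-\le\delta$, then $(a,b)$ is within $c\delta$ of $(\kappa Ab',b')\in\mathcal C$, where $b'=(\|\bar b\|,\bar b)$. If $\mu_->\delta$, then $b\in\mathcal K$ and $\kappa\mu_+\le c\delta$, so $(a,b)$ is within $c\delta$ of $(0,b)\in\mathcal C$. In both cases $E(a,b)\le c\delta$. Summing over the blocks gives order four for products.

A better order is available with more variables.

**Theorem 2** *There is a polynomial reformulation of order two with $n$ unconstrained extra variables.*

*Proof* Merit functions for the blocks can be added, so we consider a single cone $\mathcal K^n$. Suppose first that $n\ge3$. Write $u=(\lambda,y)\in\mathbb R\times\mathbb R^{n-1}$, fix a unit vector $d\in\mathbb R^{n-1}$, and set

$$\omega(y)=\left(\|y\|^2,\ 2(d^Ty)y-\|y\|^2d\right).$$

The second part of $\omega(y)$ is $\|y\|^2$ times the reflection of $d$ in the line through $y$. Hence $\omega$ maps onto the boundary of $\mathcal K$. Define

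$$\begin{aligned}\Phi_1(u)&=\big(4(u-(2,d))^2,\ 0\big),\\ \Phi_2(u)&=\big(0,\ 4(u-(-1,d))^2\big),\\ \Phi_3(u)&=\big((1-\lambda)^2\omega(y),\ \lambda^2A\omega(y)\big).\end{aligned}$$

All three maps take values in $\mathcal C$. The first two cover the pairs with $b=0$ or $a=0$. In any other complementary pair, $a$ is on the boundary of $\mathcal K$ and $b$ is a positive multiple of $Aa$ [1, Theorem 4]. Such a pair equals $\Phi_3(u)$ for some $u$ with $0<\lambda<1$ and $\|y\|^2\le2(a_1+b_1)$. Therefore

$$\psi(a,b,u)=\prod_{j=1}^3\|(a,b)-\Phi_j(u)\|^2$$

satisfies (R1) and (R2).

We claim that the three points $\Phi_j(u)$ are always at mutual distance at least $1/16$. The first coordinate of a Jordan square $x^2$ is $\|x\|^2$, so $\|\Phi_1(u)-\Phi_2(u)\|\ge9$.

To compare $\Phi_1$ with $\Phi_3$, put $s=\|y\|$. If $|\lambda|s\ge1/4$, their second parts differ by at least $1/16$. Otherwise their first coordinates differ by at least

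$$4(\lambda-2)^2+4(s-1)^2-(s+\tfrac14)^2.$$

This is at least $2$ if $s\le1/4$. If $s>1/4$, then $|\lambda|<1$, and the inequality $(s+\frac14)^2\le2(s-1)^2+\frac{25}8$ gives the lower bound $7/8$. The comparison of $\Phi_2$ with $\Phi_3$ follows by replacing $\lambda$ with $1-\lambda$. This proves the claim.

Consequently, at most one of the distances $\|(a,b)-\Phi_j(u)\|$ is less than $1/32$. Hence $\psi\ge32^{-4}\operatorname{dist}((a,b),\mathcal C)^2$, which implies (2) with $p=2$.

For $n=1$, use only $\Phi_1(u)=(4(u-2)^2,0)$ and $\Phi_2(u)=(0,4(u+1)^2)$. Finally, $\mathcal K^2$ is a rotation of the product of two half-lines. □

## 3 Lower bounds on the order

The lower bounds use only the function $g(a,u)=\psi(a,0,u)$. They therefore already apply to the instance $F(x)=x$, $G(x)=0$, whose solution set is $\mathcal K$. If $\psi$ has order $p$, then by (R2) and (2) there is a compact box $U\subset B$ such that

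$$\text{each } a\in\mathcal K \text{ with } \|a\|\le1 \text{ satisfies } g(a,u)=0 \text{ for some } u\in U, \tag{6}$$

$$\operatorname{dist}(a,\mathcal K)^p\le c\,g(a,u)\quad\text{for } \|a\|\le1,\ u\in U. \tag{7}$$

### 3.1 Orders below four

**Theorem 3** *Every reformulation of order $p$ has $p\ge2$. If $p<4$, then $m\ge n$. Both statements remain true if $\psi$ is only of class $C^4$.*

*Proof* The set $U_0=\{u\in U\mid g(0,u)=0\}$ is compact and nonempty. Take $u_0\in U_0$ and $h\ne0$. The function $s\mapsto g(sh,u_0)$ is nonnegative and vanishes at zero, so it is $O(s^2)$. One of $\pm h$ lies outside $\mathcal K$, so by (7) this function is bounded below by a positive multiple of $|s|^p$ on one side of zero. Thus $p\ge2$.

If its second derivative vanishes at zero, then nonnegativity forces the third to vanish as well. The function is then $O(s^4)$, and $p\ge4$.

Suppose that $p<4$. We have shown that $\nabla^2_{aa}g(0,u_0)$ is positive definite for every $u_0\in U_0$. By the implicit function theorem, the solutions of $\nabla_ag(a,u)=0$ near $(0,u_0)$ form the graph $a=X(u)$ of a $C^1$ map. A zero of $g$ with $u\in U$ minimizes $g(\cdot,u)$, so it solves this equation.

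By compactness, finitely many such graphs contain all zeros $(a,u)$ with $u\in U$ and $a$ sufficiently small. By (6), a subset of $\mathbb R^n$ of positive measure is covered by finitely many $C^1$ images of open subsets of $\mathbb R^m$. Hence $m\ge n$. □

### 3.2 The exponential bound

The next theorem is stated for an arbitrary closed convex cone $\mathcal K$. Its hypothesis is that there are vectors $h_1,\dots,h_r\in\mathcal K$ and $f_1,\dots,f_r$ in the dual cone such that

$$f_j^Th_j=1,\qquad f_j^Th_i=0\quad(i<j). \tag{8}$$

A product of second-order cones of rank $r$ has this property. Take $f_j=h_j$, using the vector $1$ in each half-line and the two vectors $(1,\pm d)/\sqrt2$, with $\|d\|=1$, in every other block.

**Theorem 4** *Let $\mathcal K$ be a closed convex cone satisfying (8). Let $1\le m\le r$ and $p\ge2$, and let $U\subset\mathbb R^m$ be a compact box. Suppose that $g$ is real-analytic on a neighborhood of $\{\|a\|\le1\}\times U$ and satisfies (6) and (7). Then $D=\lfloor p\rfloor$ satisfies*

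$$D(D-1)^{m-1}\ \ge\ 2^{\,r-m+1}. \tag{9}$$

*In particular, $p\ge2^{(r+1)/m-1}$.*

The idea is to examine a point with $r$ infinitesimal coordinates of independent orders of magnitude. The extra variables can account for at most $m$ of these orders. Each remaining coordinate is forced to have a square root in a suitable field extension, and so doubles its degree. On the other hand, the error bound lets us replace $g$ by its Taylor polynomial of degree $D$, and Bézout's theorem then bounds the degree of the extension.

Let $\mathcal R=\mathbb R((t^{\mathbb R}))$ be the field of formal series $\sum_\gamma c_\gamma t^\gamma$ with real coefficients and well-ordered support in $\mathbb R$. It is ordered by the sign of the leading coefficient, so that $t$ is a positive infinitesimal. The *value* $v(\alpha)$ is the least exponent occurring in $\alpha$, and $v(0)=\infty$. We use two published facts about the structure $\mathbb R_{\rm an}$, the ordered real field with all restricted analytic functions.

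- **(F1)** With the natural extension of these functions, $\mathcal R$ is an elementary extension of $\mathbb R_{\rm an}$. Thus first-order statements about them transfer from $\mathbb R$ to $\mathcal R$ [8, Sect. 2].
- **(F2)** The elements of $\mathcal R$ definable from $k$ given elements form a real closed subfield containing $\mathbb R$. The values of its nonzero elements form a $\mathbb Q$-vector space of dimension at most $k$. This is the valuation inequality; see [8, Sect. 3] and [7].

For polynomial $g$, Tarski's transfer principle and Abhyankar's inequality suffice in place of these facts.

*Proof* By increasing $p$ slightly, we may assume that it is rational, without changing $D$.

*Step 1: passing to a polynomial.* For $x\in\mathbb R^r$, put

$$\hat g(x,u)=g\Big(\sum_ix_ih_i,\,u\Big),\qquad l_j(x)=f_j^T\sum_ix_ih_i=x_j+\sum_{i>j}(f_j^Th_i)\,x_i.$$

Let $T(x,u)$ be the Taylor polynomial of $\hat g(\cdot,u)$ of degree $D$ at $x=0$. Its coefficients are analytic in $u$. Since $f_j$ is in the dual cone, (7) and Taylor's formula give

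$$\max(0,-l_j(x))^p\le c\,\hat g(x,u),\qquad|\hat g(x,u)-T(x,u)|\le c\|x\|_\infty^{D+1} \tag{10}$$

for all $u\in U$ and all $x$ in a fixed cube around zero. By (F1), statements (6) and (10) also hold over $\mathcal R$.

Choose rational numbers $q_i$ and real numbers $\gamma_i$ with

$$1<q_1<\gamma_1<q_2<\gamma_2<\dots<q_r<\gamma_r<(D+1)/p,$$

such that $1,\gamma_1,\dots,\gamma_r$ are linearly independent over $\mathbb Q$. Let $x^*=(t^{\gamma_1},\dots,t^{\gamma_r})$. By (6), there is $u^*\in\mathcal R^m$, satisfying the bounds that define $U$, with $\hat g(x^*,u^*)=0$.

Let $\mathcal R_0$ be the field of elements definable from $t,u_1^*,\dots,u_m^*$. The polynomial $P=T(\cdot,u^*)$ has coefficients in $\mathcal R_0$. By (10), $|P(x^*)|\le ct^{D+1}$, and

$$\max(0,-l_j(x))^p\le c\left(P(x)+ct^{D+1}\right)\quad\text{for } \|x\|_\infty\le t,\ 1\le j\le r. \tag{11}$$

Because $p$ is rational, (11) is a first-order statement about ordered fields with parameters in $\mathcal R_0$. By Tarski's principle, it holds in *every* real closed field containing $\mathcal R_0$.

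*Step 2: independent values.* By (F2), the group $\Gamma=v(\mathcal R_0\setminus\{0\})$ has dimension at most $m+1$ over $\mathbb Q$. It contains $v(t)=1$. Hence there is a set $I\subset\{1,\dots,r\}$ with $|I|=r-m$ such that the $\gamma_i$, $i\in I$, are linearly independent modulo $\Gamma$.

Choose a real number $\gamma_0$ outside the countable set $\Gamma+\sum_{i=1}^r\mathbb Q\gamma_i$, with

$$p\gamma_r<\gamma_0<D+1. \tag{12}$$

Put $J=I\cup\{0\}$ and $y_j=t^{\gamma_j}$ for $j\in J$, and define

$$\mathbb F_0=\mathcal R_0(y_i:i\in I),\qquad\mathbb F=\mathbb F_0(y_0).$$

The nonzero terms of a polynomial in the $y_j$ over $\mathcal R_0$ have distinct values. Therefore the $y_j$ are algebraically independent over $\mathcal R_0$, and

$$v(\mathbb F\setminus\{0\})=\Gamma\oplus\bigoplus_{j\in J}\mathbb Z\gamma_j. \tag{13}$$

*Step 3: a point of small degree.* Consider the $m$-dimensional box

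$$X=\{x\in\mathcal R^r\mid x_i=y_i\ \ (i\in I),\quad|x_i|\le t^{q_i}\ \ (i\notin I)\}.$$

Its vertices have coordinates in $\mathbb F_0$. Every $x\in X$ satisfies $v(x_i)\ge q_i$ for all $i$. Consequently,

$$x\in X,\quad v(x_j)=\gamma_j\quad\Longrightarrow\quad v(l_j(x)-x_j)>\gamma_j. \tag{14}$$

The box contains $x^*$, and $P(x^*)<y_0$ by (12). Pick $j\in\{1,\dots,r\}\setminus I$, and obtain $x'\in X$ by changing the sign of $x_j^*$. By (14), $-l_j(x')$ is positive and has value $\gamma_j$. Then (11) and (12) give $P(x')>y_0$.

By the intermediate value theorem, the equation $P(x)=y_0$ has a solution in $X$. Lemma 2 in the Appendix provides a solution $z\in X$ for which $\mathbb L=\mathbb F(z)$ satisfies

$$[\mathbb L:\mathbb F]\le D(D-1)^{m-1}. \tag{15}$$

*Step 4: changing the ordering.* Let $\Lambda=v(\mathbb L\setminus\{0\})$. We claim that $\gamma_j\in2\Lambda$ for every $j\in J$.

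Suppose this fails for some $j$. Since $\Lambda/2\Lambda$ is a vector space over the field with two elements, there is a homomorphism $\chi:\Lambda\to\{1,-1\}$ with $\chi(\gamma_j)=-1$. For nonzero $\alpha\in\mathbb L$, declare

$$\alpha\succ0\quad\Longleftrightarrow\quad\chi(v(\alpha))\,\alpha>0.$$

This is a field ordering. It respects products because $\chi$ is a homomorphism. It respects sums because two $\succ$-positive elements of equal value have leading coefficients of equal sign, while for unequal values the leading term of the sum comes from one summand.

The new ordering agrees with the old one on the real closed field $\mathcal R_0$. Also, an element of larger value is still infinitesimal relative to one of smaller value. As $v(z_i)>1$ for all $i$, we have $\|z\|_\infty\prec t$. Thus (11) applies to $z$ in the real closure of $(\mathbb L,\prec)$. Its right-hand side is $c(y_0+ct^{D+1})$, which has value $\gamma_0$ and the same sign as $y_0$.

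There are two cases.

(i) If $j=0$, then $y_0\prec0$. The right-hand side of (11) is negative, which is impossible.

(ii) If $j\in I$, then $z_j=y_j\prec0$. By (14), $-l_j(z)$ is $\succ$-positive and has value $\gamma_j$. Since $p\gamma_j<\gamma_0$, the left-hand side of (11) exceeds the right-hand side, which is again impossible.

This proves the claim. Hence $\Lambda$ contains $\gamma_j/2$ for all $j\in J$, and the group (13) has index at least $2^{|J|}=2^{r-m+1}$ in $\Lambda$. Elements of $\mathbb L$ whose values lie in distinct cosets of that group are linearly independent over $\mathbb F$. Therefore $[\mathbb L:\mathbb F]\ge2^{r-m+1}$, and (9) follows from (15). The last assertion follows from $D(D-1)^{m-1}\le p^m$. □

### 3.3 The best order

We return to a product of second-order cones of dimension $n$ and rank $r$.

**Theorem 5** *The best order of an analytic reformulation satisfying (R1) and (R2) is as follows.*

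*(a) $p(1)=2^r$.*

*(b) If $1\le m<r/2$, then $2^{(r+1)/m-1}\le p(m)\le4^{\lceil r/(2m)\rceil}$.*

*(c) If $r/2\le m<n$, then $p(m)=4$.*

*(d) If $m\ge n$, then $p(m)=2$.*

*Each upper bound is the order of a polynomial reformulation.*

*Proof* The lower bounds in (a) and (b) follow from Theorem 4, and those in (c) and (d) from Theorem 3.

Unused extra variables are allowed, so Theorem 2 gives the upper bound in (d). It also gives (a) when $r=1$. For $r\ge2$, the upper bound in (a) is Theorem 1 with a single group.

For (b) and (c), pair the half-lines among the factors of $\mathcal K$, leaving at most one unpaired. Together with the other factors, this gives $\lceil r/2\rceil$ packets of rank at most two. Distribute the packets evenly among at most $m$ groups. Each group then has rank at most $2\lceil r/(2m)\rceil$, and Theorem 1 applies. □

## 4 Conclusions

We determined the best order of an analytic reformulation exactly for $m=1$ and for $m\ge r/2$, and within a factor of eight for all other $m\ge1$.

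For Lorentz cones, the second reformulation of [1] has the best possible order whenever $5\ell<n$. The same order is reached with one extra variable per cone. Sharing variables among cones has an exponential cost: with a single extra variable for $\ell$ Lorentz cones, the best exponent is exactly $4^{-\ell}$.

Theorem 4 also applies to other cones. Condition (8) holds whenever $\mathcal K$ has a strictly increasing chain of $r+1$ nonempty exposed faces. One may take $r=n$ for a pointed polyhedral cone with nonempty interior, and $r=k$ for the positive semidefinite matrices of order $k$. Long chains of faces are known to obstruct small convex lifts [16]. Here they limit the accuracy of nonconvex analytic lifts.

We have not determined $p(m)$ exactly for $1<m<r/2$. We also do not know whether Theorem 4 holds for functions that are merely $C^\infty$, since (F2) is not available for them. The results concern objective values, and no claim is made about the stationary points of the new reformulations.

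## Appendix

The following lemma, an instance of the critical point method, was used in Step 3 of the proof of Theorem 4.

**Lemma 2** *Let $\mathbb F_0$ be a subfield of a real closed field $\mathcal R$, and let $y\in\mathcal R$ be transcendental over $\mathbb F_0$. Let $P\in\mathbb F_0[w_1,\dots,w_m]$ have degree at most $D$, where $D\ge2$. Let $X\subset\mathcal R^m$ be a closed bounded box whose vertices have coordinates in $\mathbb F_0$. If $P(w)=y$ has a solution in $X$, then it has a solution $z\in X$ with*

$$[\mathbb F_0(y,z):\mathbb F_0(y)]\le D(D-1)^{m-1}.$$

*Proof* Choose a face of $X$ of least dimension $k$ that contains a solution. Since $y\notin\mathbb F_0$, we have $k\ge1$. Substitute the coordinates that are constant on this face, and regard $P$ as a polynomial over $\mathbb F_0$ in $k$ variables. The set $S$ of solutions on the face is nonempty, closed and bounded. By the choice of $k$, it lies in the relative interior of the face.

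Let $\Omega=\mathcal R(\sqrt{-1})$ and $Z=\{w\in\Omega^k\mid P(w)=y\}$. The polynomial $P$ is constant on each irreducible component of its critical set, so its critical values are algebraic over $\mathbb F_0$. Hence $\nabla P$ does not vanish on $Z$.

The variety $Z\times\Omega$ has dimension $k$. The map $(w,\mu)\mapsto\mu\nabla P(w)$ from this variety to $\Omega^k$ therefore has finite, possibly empty, fibers outside a proper algebraic subset of $\Omega^k$. Choose $\xi\in\mathbb Q^k$ outside that subset, with $\xi_1\ne0$, and consider the system

$$P(w)=y,\qquad\xi_1\,\partial_iP(w)=\xi_i\,\partial_1P(w)\quad(2\le i\le k). \tag{16}$$

At each solution, $\nabla P(w)$ is a nonzero multiple of $\xi$. Thus (16) has finitely many solutions in $\Omega^k$. By Bézout's theorem, their number is at most $D(D-1)^{k-1}$.

The function $\xi^Tw$ attains its maximum on $S$ at some point $z$, and Lagrange's rule shows that $z$ solves (16). Both facts hold over $\mathcal R$ by Tarski's principle. Since (16) has coefficients in $\mathbb F_0(y)$ and finitely many solutions, $z$ is algebraic over $\mathbb F_0(y)$, and all its conjugates are solutions too. Its degree is therefore at most $D(D-1)^{k-1}\le D(D-1)^{m-1}$. □
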